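\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{oss}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Elimination of a small time delay in minimum time problems\\ with smooth, strongly convex velocity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a control system in $\R^n$ with a state delay $\tau$, dynamic programming takes place in the space of histories $C([-\tau,0];\R^n)$. We reduce the minimum time problem to dimension $n$ when the dynamics is bounded and smooth, the velocity sets are uniformly smooth and strongly convex bodies, and $\tau$ is below a threshold independent of the time horizon. For each continuous history, the attainable sets coincide at all times with those of a time-dependent system in $\R^n$ without delay. Moreover, there are a single autonomous system without delay and a map from histories to convex bodies which intertwines the two dynamic programming semigroups exactly. Started from this body, the autonomous system reproduces the attainable set at time $t\ge\tau$ up to an error $(C\tau)^{t/\tau}$. Under the Petrov condition the minimum time functional, where it is at least $\tau$, is obtained with an error of the same form from one eikonal equation in $\R^n$. Examples show that the exponent is optimal, and that the autonomous reduction can fail for large delays, or for arbitrarily small delays if the velocity sets are squares.
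\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K19, 34K35, 49L20, 93B03

\section{Introduction}
Let $\K\subset\R^n$ be a closed target for the control system
\[
y'(t)=f(y(t),u(t)),\qquad y(0)=z\in\R^n,\qquad u(t)\in U,
\]
and let $V(z)$ be the least time needed to bring $z$ to $\K$. Under the Petrov controllability condition, $V$ is locally Lipschitz continuous where it is finite, and outside $\K$ it is a viscosity solution of the eikonal equation $H(z,-DV)=1$. Here $H(z,\cdot)$ is the support function of $f(z,U)$. For regular data, $V$ is also semiconcave (see \cite{BCD,CS95,CS}). The equation expresses Huygens' principle: the set of points attainable at a given time determines the sets attainable at all later times.

We are concerned with the delayed system
\begin{equation}\label{sys}
\begin{cases}
y'(t)=f(y(t),y(t-\tau),u(t)), & t\ge0,\\
y(s)=x(s), & s\in[-\tau,0].
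\end{cases}
\end{equation}
The minimum time $T(x)$ and the set $\A(t;x)\subset\R^n$ of points attainable at time $t$ now depend on the whole history $x$. Huygens' principle is lost, since two trajectories through the same point may have different velocities at their disposal. When $f$ depends only on the delayed state and the control, and $\tau$ is small, Continelli and Pignotti \cite{CP} proved that local Lipschitz continuity and semiconcavity persist on sets of Lipschitz histories. They proposed the Hamilton--Jacobi theory of $T$ as a subject for further study.

For finite horizon problems such a theory exists, and its equations are posed in the space of histories. We refer to \cite{GL,Pl}, and to \cite{JM} for state-dependent delays. The reductions to finite dimension known to us are of three kinds. Some need a special structure of the memory, such as an exponential kernel \cite{CT,LR}. In others the dimension grows with the horizon \cite{Gu} or with the required accuracy \cite{CKL}. Finally, for small delays one can expand or continue a given extremal of the undelayed problem \cite{BHT,SR}, or separate slow and fast modes in the linear-quadratic case \cite{Fr}.

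Much more is known in the absence of controls. By the theory of Ryabov and Driver \cite{Dr,JK,Ch}, a Lipschitz equation with a small delay has an $n$-dimensional inertial manifold, and every solution is exponentially asymptotic to a solution of an ordinary differential equation. This theory does not reduce \eqref{sys} to an undelayed control system, because the reduced vector field depends on the past of the control.

We prove that a reduction nevertheless holds for the attainable sets. We assume that $f$ is bounded and smooth, that the velocity sets are uniformly smooth and strongly convex bodies, and that $\tau$ is small. These assumptions on $f$ are stronger than those of \cite{CP}. On the other hand, the history is merely continuous, the horizon is arbitrary, and conjugate points and multiple optimal trajectories are allowed.

Our first result (Theorem \ref{exact}) states that the sets $\A(t;x)$ are exactly the attainable sets of a time-dependent undelayed system in $\R^n$, determined by $x-x(0)$. As $t\to\infty$ all these systems converge to one autonomous system, with Hamiltonian $\bar H$ and attainable sets $\bar\A(t;\cdot)$. Our main result (Theorem \ref{main}) assigns to each history a convex body $S(x)\subset\R^n$ such that
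\[
\bigcup_u S(y_t)=\bar\A(t;S(x))\quad(t\ge0),\qquad
d_H\big(\A(t;x),\bar\A(t-\tau;S(x))\big)\le(C\tau)^{t/\tau}\quad(t\ge\tau).
\]
Here $y_t$ is the history at time $t$ and $d_H$ is the Hausdorff distance. For fixed $t$ the error is smaller than every power of $\tau$, and for fixed $\tau$ it tends to zero as $t\to\infty$. Now let $V$ be the minimum time function of the autonomous system. Then
\[
\bar T(x)=\tau+\min_{S(x)}V
\]
satisfies the dynamic programming principle of the delayed system exactly, until it reaches the level $\tau$. Under the Petrov condition it differs from $T(x)$, where $T(x)\ge\tau$, by an error of the above form (Theorem \ref{time}). One eikonal equation in $\R^n$ thus serves for all histories.

The reason is the following. The boundary of $\A(t;x)$ is swept by extremals. For small $\tau$ an extremal is determined by its final position and covector, up to an influence of the history that fades very quickly. Hence, on the front, the delayed state is a function of the position and the normal.

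The weighted contraction which shows this is borrowed from the Ryabov--Driver theory. Lemma \ref{tube} is a variant of the proximal characterizations of attainable sets and value functions in \cite{BJ,Cl,Fk}. The replacement of memory by a time-dependent generator has a linear analogue in the time-convolutionless master equations of physics \cite{BP}.

Sect.~\ref{s2} contains the notation and the assumptions. In Sect.~\ref{s3} we construct the Hamiltonians of the undelayed systems. The exact and the autonomous reduction are proved in Sects.~\ref{s4} and \ref{s5}. Sect.~\ref{s6} gives three examples on the assumptions and the rate, and Sect.~\ref{s7} lists some open questions.

\section{Preliminaries}\label{s2}
We write $\R^n_*=\R^n\setminus\{0\}$. A function $G(z,q)$ on $\R^n\times\R^n$ is called \emph{homogeneous} if $G(z,cq)=cG(z,q)$ for $c\ge0$. We denote by $\|G\|_j$ the supremum, over $z\in\R^n$ and $|q|=1$, of the moduli of its partial derivatives of order at most $j$. For homogeneous functions,
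\begin{equation}\label{interp}
\|G\|_3\le C\|G\|_0^{1/4}\|G\|_4^{3/4},
\end{equation}
\begin{equation}\label{conv}
q\mapsto G(z,q)+C\|G\|_2|q|\quad\text{is convex},
\end{equation}
with $C=C(n)$. The first fact is the Landau--Kolmogorov inequality. The second holds because $G_{qq}q=0$, while the Hessian of $|q|$ equals $|q|^{-1}I$ on $q^\perp$. For $n=1$ it is immediate.

A \emph{normal pair} of a compact convex set $S$ is a pair $(z,q)\in S\times\R^n_*$ such that $z$ maximizes the scalar product with $q$ over $S$. If the support function $\sigma$ of $S$ is differentiable on $\R^n_*$, the normal pairs are the pairs $(\nabla\sigma(q),q)$.

\subsection{The delayed system}
Let $f=f(z,\zeta,u)$ map $\R^n\times\R^n\times U$ to $\R^n$, and set
\[
H(z,\zeta,p)=\max_{u\in U}\ p\cdot f(z,\zeta,u).
\]
Our assumptions are the following.
\begin{itemize}
\item[$(H_1)$] $U\subset\R^m$ is compact, $f$ is continuous and $|f|\le M$. The Jacobians $f_z,f_\zeta$ exist, are continuous and have norm at most $L$.
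\item[$(H_2)$] The sets $f(z,\zeta,U)$ are convex. The function $H$ is of class $C^5$ for $p\ne0$, and its derivatives up to order five are bounded by $N$ for $|p|=1$.
\item[$(H_3)$] For some $\kappa>0$, the function $H(z,\zeta,p)-\kappa|p|$ is convex in $p$.
\end{itemize}
By $(H_2)$ the velocity sets are strongly convex, and by $(H_3)$ they are unions of balls of radius $\kappa$. The model case is
\[
f=a(z,\zeta)+B(z,\zeta)u,\qquad u\in\R^n,\quad |u|\le1,
\]
where $a$ and $B$ are bounded in $C^5$ and $B^{-1}$ is bounded. The drift $a$ may be stronger than the control.

Let $X=C([-\tau,0];\R^n)$, with the norm $\|\cdot\|_\infty$, and let $X_0=\{\xi\in X:\xi(0)=0\}$. For $x\in X$ and a measurable control $u$, let $y=y(\cdot;x,u)$ be the solution of \eqref{sys}, and let $y_t=y(t+\cdot)\in X$. Since the velocity sets are convex, the trajectories starting from $x$ form a compact subset of $C([-\tau,R];\R^n)$ for every $R$. Given a nonempty closed set $\K\subset\R^n$, we put
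\[
\A(t;x)=\{y(t;x,u):u\text{ a control}\},\qquad T(x)=\min\{t\ge0:\A(t;x)\cap\K\ne\emptyset\},
\]
with $\min\emptyset=+\infty$. The Petrov condition is needed only in Theorem \ref{time}(b). With $d_\K$ the distance from $\K$, it reads as follows.
\begin{itemize}
\item[$(H_4)$] There are $\mu,\rho>0$ such that, whenever $0<d_\K(z)<\rho$, some nearest point $\pi(z)\in\K$ and some $u\in U$ satisfy $f(z,z,u)\cdot(z-\pi(z))\le-\mu\, d_\K(z)$.
\end{itemize}
In Sects.~\ref{s3}--\ref{s5} we assume $(H_1)$--$(H_3)$ and $0<\tau\le\tau_0$. The threshold $\tau_0$ will be decreased finitely many times. Both $\tau_0$ and the constants $C$ depend only on $n,M,L,N,\kappa$.

\subsection{Systems without delay}\label{nodelay}
\begin{defn}
A \emph{regular Hamiltonian} is a function $G(t,z,q)$, $t\ge0$, homogeneous in $q$, such that $t\mapsto G(t)$ is bounded and continuous for the norm $\|\cdot\|_3$, and $G-\frac\kappa2|q|$ is convex in $q$.
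\end{defn}
Such a $G$ is the support function of convex bodies $\Gamma(t,z)$. The \emph{system associated with $G$} is $z'\in\Gamma(t,z)$. It is a standard Lipschitz control system, since it can be written as
\[
z'=\theta\, G_q(t,z,\omega_1)+(1-\theta)\,G_q(t,z,\omega_2),\qquad\theta\in[0,1],\quad|\omega_1|=|\omega_2|=1.
\]
Let $\A_G(t;S)$ be its attainable set at time $t$, starting at time $0$ from a compact set $S$. For the Hamiltonians used below we shall have $\|G(t)\|_3\le C$, and then Gronwall's inequality gives
\begin{equation}\label{gron}
d_H\big(\A_G(t;S),\A_G(t;S')\big)\le e^{Ct}d_H(S,S').
\end{equation}

The \emph{flow} of $G$ is the flow on $\R^n\times\R^n_*$ of the vector field $X_G=(G_q,-G_z)$. It commutes with the dilations of $q$. It also preserves the form $q\cdot dz$, because Euler's identity gives
\[
(q\cdot\delta z)'=-G_z\cdot\delta z+q\cdot(G_{qz}\delta z+G_{qq}\delta q)=0
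\]
along the linearized flow. In the variables $(z,q/|q|,\log|q|)$, the field $X_G$ is bounded together with its first and second derivatives. So, in these variables, the first and second derivatives of the flow are bounded by $Ce^{C|t|}$. Also, $|q|$ changes at most by a factor $e^{C|t|}$.

\section{Construction of the effective Hamiltonians}\label{s3}
We begin with the maximum principle for delayed systems (cf.\ \cite{Ha}), in the form that we need. Fix $y=y(\cdot;x,u)$ and $R\ge0$. We write $f_z[s]$ for $f_z(y(s),y(s-\tau),u(s))$, and similarly for $f_\zeta$. The \emph{adjoint arc} on $[0,R]$ with final value $q\ne0$ is the solution of
\begin{equation}\label{adj}
p'(s)=-f_z[s]^{\top}p(s)-\mathbf 1_{\{s+\tau\le R\}}f_\zeta[s+\tau]^{\top}p(s+\tau),\qquad p(R)=q.
\end{equation}
For $0\le t\le R$ and a continuous function $e$ on $[t-\tau,t]$, we set
\[
\Theta_t(e)=p(t)\cdot e(t)+\int_t^{\min\{t+\tau,R\}}p(s)\cdot f_\zeta[s]\,e(s-\tau)\,ds.
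\]
If $e$ is continuous on $[-\tau,t]$ and Lipschitz on $[0,t]$, differentiation with respect to $t$ gives
\begin{equation}\label{green}
\Theta_t(e)-\Theta_0(e)=\int_0^tp(s)\cdot\big(e'(s)-f_z[s]e(s)-f_\zeta[s]e(s-\tau)\big)\,ds.
\end{equation}

\begin{lem}\label{pmp}
Let $4L\tau\le1$.
\begin{itemize}
\item[(a)] The arc $p$ does not vanish, and $|p'|\le4L|p|$ a.e.
\item[(b)] Let $0<t\le R$. Suppose that, for some $c$, we have $\Theta_t(\tilde y-y)\le c\|\tilde y_t-y_t\|_\infty^2$ for all trajectories $\tilde y$ starting from $x$ and uniformly close to $y$ on $[0,t]$. Then
\begin{equation}\label{max}
p(s)\cdot y'(s)=H(y(s),y(s-\tau),p(s))
\end{equation}
for a.e.\ $s\in[0,t]$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $s_0\ge0$ be the least number such that $|p(s+\tau)|\le3|p(s)|$ for all $s\in(s_0,R-\tau]$. On $[s_0,R]$ we have $|p'|\le4L|p|$, and hence $p\neq0$. If $s_0>0$, then $|p(s_0+\tau)|\le e^{4L\tau}|p(s_0)|<3|p(s_0)|$. By continuity this contradicts the minimality of $s_0$.

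(b) Replace $u$ by a constant $v\in U$ on $[s,s+h]\subset[0,t]$. Then $e=\tilde y-y$ is $O(h)$ uniformly, and $\Theta_0(e)=0$. The integrand in \eqref{green} is $o(h)$ outside $[s,s+h]$. On that interval it equals $p\cdot(f(y,y(\cdot-\tau),v)-y')+O(h)$. We divide by $h$ and let $h\to0$. At every Lebesgue point $s$ of $p\cdot y'$ we obtain $p(s)\cdot f(y(s),y(s-\tau),v)\le p(s)\cdot y'(s)$ for all $v\in U$.
\end{proof}

\begin{defn}
If \eqref{max} holds a.e.\ on $[0,R]$, we call $(y,p)$ an \emph{extremal of duration $R$ from $x$}, and $(y(R),p(R))$ its \emph{terminal datum}.
\end{defn}
Where \eqref{max} holds, the nonnegative function $H(z,\zeta,p)-p\cdot f(z,\zeta,u(s))$ of $(z,\zeta,p)$ vanishes, and so does its gradient. Hence an extremal solves
\begin{equation}\label{ham}
y'(s)=H_p[s],\qquad p'(s)=-H_z[s]-\mathbf 1_{\{s+\tau\le R\}}H_\zeta[s+\tau],
\end{equation}
where $[s]$ now stands for $(y(s),y(s-\tau),p(s))$. Conversely, by Filippov's selection lemma, every solution of \eqref{ham} with $p$ nowhere zero is an extremal. The restriction of an extremal to $[r,R]$ is, after a time shift, an extremal of duration $R-r$ from $y_r$.

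\begin{lem}\label{var}
Let $(y,p)$ be a fixed extremal of duration $R$, and let $(\tilde y,\tilde p)$ be an extremal of duration at least $R$. Put $\delta=\sup_{[-\tau,R]}|\tilde y-y|+\sup_{[0,R]}|\tilde p-p|$. Then, as $\delta\to0$,
\[
p(R)\cdot(\tilde y(R)-y(R))=\Theta_0(\tilde y-y)+O(\delta^2).
\]
\end{lem}
\begin{proof}
By \eqref{ham}, Euler's identity and Taylor's formula in $p$,
\[
p(s)\cdot\tilde y'(s)=H(\tilde y(s),\tilde y(s-\tau),p(s))+O(\delta^2).
\]
Moreover $f_z[s]^\top p=H_z[s]$ and $f_\zeta[s]^\top p=H_\zeta[s]$. So the integrand in \eqref{green} is $O(\delta^2)$ for $e=\tilde y-y$. We take $t=R$.
\end{proof}

We now solve \eqref{ham} from its terminal datum. The history is prescribed only up to an additive constant.

\begin{prop}\label{term}
For all $t\ge0$, $\xi\in X_0$ and $(z,q)\in\R^n\times\R^n_*$ there is exactly one extremal $(y,p)$ of duration $t$ with terminal datum $(z,q)$ and with $y_0-y(0)=\xi$. Define
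\begin{equation}\label{def}
H^\xi(t,z,q)=H(z,y(t-\tau),q).
\end{equation}
There is a constant $C_0$ such that, with $\eps=C_0\tau$, the following hold.
\begin{itemize}
\item[(a)] In the uniform norm, $(y,p)$ is a locally Lipschitz function of $(\xi,z,q)$. If $\xi$ is Lipschitz, it is a locally Lipschitz function of $(t,z,q)$, extremals being compared on their common interval.
\item[(b)] $H^\xi$ is a regular Hamiltonian, $\|H^\xi(t)\|_4\le C$, and $\|H^\xi(t)-H^{\tilde\xi}(t)\|_3\le C\|\xi-\tilde\xi\|_\infty$.
\item[(c)] There is a regular Hamiltonian $\bar H$, independent of $t$ and $\xi$, such that for $t\ge\tau$
\begin{equation}\label{forget}
\|H^\xi(t)-\bar H\|_0\le C\eps^{t/\tau-1},\qquad\|H^\xi(t)-\bar H\|_3\le C\tau\,\eps^{\frac14(t/\tau-2)_+}.
\end{equation}
Moreover, uniformly for $z\in\R^n$ and $|q|=1$,
\begin{equation}\label{expand}
\bar H(z,q)=\big(H-\tau H_\zeta\cdot H_p\big)(z,z,q)+O(\tau^2).
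\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
\emph{Step 1: a globally Lipschitz system.} For $s\in[-t,0]$ let $w(s)=(\eta,\omega,r)(s)$ be the value of $(y,p/|p|,\log|p|)$ at time $t+s$. The condition on the history means that $\eta(\theta)=\eta(-t)+\xi(\theta+t)$ for $\theta\in[-t-\tau,-t]$. System \eqref{ham} becomes
\begin{gather*}
\eta'=H_p(\eta(s),\eta(s-\tau),\omega(s)),\qquad\omega'=(\omega\cdot\nu)\omega-|\omega|^2\nu,\qquad r'=-\omega\cdot\nu,\\
\nu(s)=H_z(\eta(s),\eta(s-\tau),\omega(s))+\mathbf 1_{\{s\le-\tau\}}e^{r(s+\tau)-r(s)}H_\zeta(\eta(s+\tau),\eta(s),\omega(s+\tau)),
\end{gather*}
with $w(0)=w_0:=(z,q/|q|,\log|q|)$.

Take $\beta\in C_c^\infty(\frac12,2)$ with $\beta(1)=1$. We multiply each of $H_p,H_z,H_\zeta$ by $\beta$ of the norm of its last argument, and the three right-hand sides by $\beta(|\omega(s)|)$. We also replace the exponential by a function in $C_c^\infty(\R)$ that agrees with it on $[-1,1]$. The modified system has the form
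\[
w'(s)=\mathcal G\big(s;w(s),\eta(s-\tau),w(s+\tau)\big),
\]
where $\mathcal G$ depends on $s$ only through $\mathbf 1_{\{s\le-\tau\}}$, and the last argument is absent for $s>-\tau$. The function $\mathcal G(s;\cdot)$ and its derivatives up to order four are bounded by a constant $\Lambda$ independent of $\tau$.

Solutions of the modified system satisfy $\omega\cdot\omega'=0$ and $|r'|\le\Lambda$. Extremals satisfy $|r'|\le4L$, by Lemma \ref{pmp}(a). For small $\tau$ the modifications are inactive in both cases, so the two systems have the same solutions with $w(0)=w_0$.

\emph{Step 2: contraction.} These solutions are the fixed points in $C([-t,0];\R^{2n+1})$ of the map $\Phi(w)(s)=w_0-\int_s^0\mathcal G$. For the norm $|w|_\lambda=\sup_se^{\lambda s}|w(s)|$, the Lipschitz constant of $\Phi$ is at most $3\Lambda e^{\lambda\tau}/\lambda$. Put
\[
\lambda_0=18\Lambda,\qquad\eps=6\Lambda\tau,\qquad\lambda_1=\tau^{-1}\log(1/\eps),
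\]
and assume $4\lambda_0\tau\le1$. Then the Lipschitz constant is at most $1/2$ for $\lambda=j\lambda_0$, $1\le j\le4$, and for $\lambda=\lambda_1$. Existence and uniqueness follow.

\emph{Step 3: derivatives.} By the implicit function theorem, $w$ is a $C^4$ function of $(w_0,\xi)\in\R^{2n+1}\times X_0$. Its derivatives along unit vectors satisfy
\begin{equation}\label{der}
|D^jw|_{j\lambda_0}\le C,\qquad1\le j\le4.
\end{equation}
Indeed, $D^jw=\partial_w\Phi\,D^jw+g_j$, and $|g_1|_{\lambda_0}\le C$. For $j\ge2$, the term $g_j$ is the integral of a finite sum of products. Each consists of a derivative of $\mathcal G$ and of derivatives of its arguments, whose orders are less than $j$ and add up to $j$. By induction $|g_j|_{j\lambda_0}\le C$, and Step 2 gives \eqref{der}. In particular the first statement in (a) holds.

We have
\[
y(t-\tau)=z+\xi(\min\{t-\tau,0\})-\int_{-\min\{t,\tau\}}^0\eta'(s)\,ds.
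\]
By \eqref{der}, the integral and its derivatives up to order four in $(w_0,\xi)$ are bounded by $C\tau$. This gives the two bounds in (b) and, by $(H_2)$,
\begin{equation}\label{close}
\big\|H^\xi(t,z,q)-H\big(z,z+\xi(\min\{t-\tau,0\}),q\big)\big\|_4\le C\tau.
\end{equation}
By uniqueness, $y$ does not change when $q$ is multiplied by a positive number, so $H^\xi$ is homogeneous. By \eqref{close}, \eqref{conv} and $(H_3)$, the function $H^\xi-\frac\kappa2|q|$ is convex in $q$ for small $\tau$.

\emph{Step 4: change of duration and history.} Let $\tilde w$ be the solution for $(\tilde t,\tilde\xi,w_0)$, where $\tilde t\ge t$. Its restriction to $[-t,0]$ solves the system for $(t,\xi,w_0)$, except that the delayed argument differs for $s<-t+\tau$. Let $\Delta$ be the supremum of the resulting error in $\mathcal G$. The function $\Phi(\tilde w)-\tilde w$ vanishes for $s\ge-t+\tau$ and is bounded by $\tau\Delta$. Hence, for the values of $\lambda$ in Step 2,
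\begin{equation}\label{compare}
|w-\tilde w|_\lambda\le2\tau\Delta\,e^{-\lambda(t-\tau)_+}.
\end{equation}

If $\tilde\xi=\xi$ has modulus of continuity $m_\xi$, then $\Delta\le C(\tilde t-t+m_\xi(\tilde t-t))$. Since $|w'|\le\Lambda$, this completes the proof of (a). It also shows that $H^\xi(t)$ is continuous in $t$ for $\|\cdot\|_0$, hence for $\|\cdot\|_3$ by \eqref{interp}. So (b) holds.

In general $\Delta\le2\Lambda$. For $t\ge\tau$, inequality \eqref{compare} with $\lambda=\lambda_1$ yields
\[
|\eta(-\tau)-\tilde\eta(-\tau)|\le\eps^{-1}\,4\Lambda\tau\,\eps^{t/\tau-1}\le\eps^{t/\tau-1}.
\]
Thus $\|H^\xi(t)-H^{\tilde\xi}(\tilde t)\|_0\le L\eps^{t/\tau-1}$, while $\|H^\xi(t)-H^{\tilde\xi}(\tilde t)\|_4\le C\tau$ by \eqref{close}. By \eqref{interp}, the functions $H^{\tilde\xi}(\tilde t)$ converge for $\|\cdot\|_3$ as $\tilde t\to\infty$. The limit $\bar H$ is independent of $\tilde\xi$ and satisfies \eqref{forget}. Finally, for $t\ge2\tau$ we have $y(t-\tau)=z-\tau H_p(z,z,q)+O(\tau^2)$, which gives \eqref{expand}.
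\end{proof}

We denote by $\A^\xi$ and $\bar\A$ the attainable sets of the systems associated with $H^\xi$ and $\bar H$. Their flows from time $0$ to time $t$ are denoted by $\varphi_\xi^t$ and $\bar\varphi^t$.

\section{Exact elimination of the time delay}\label{s4}
Our first result is the following.

\begin{thm}\label{exact}
Assume $(H_1)$--$(H_3)$ and $\tau\le\tau_0$. Let $x\in X$ and $\xi=x-x(0)$. Then
\[
\A(t;x)=\A^\xi(t;\{x(0)\})\qquad\text{for all }t\ge0.
\]
In particular, for every closed target, $T(x)$ equals the minimum time of the undelayed system associated with $H^\xi$, started from $x(0)$ at time $0$.
\end{thm}

The proof rests on a criterion for recognizing attainable sets.

\begin{lem}\label{tube}
Let $G$ be a regular Hamiltonian. Let $A(t)$, $0\le t\le R$, be nonempty compact sets depending continuously on $t$ for $d_H$. Suppose that, whenever $0<t<R$, $b\notin A(t)$, and $z\in A(t)$ is nearest to $b$, there is a curve $\gamma$ with the following properties: $\gamma(t)=z$, $\gamma(r)\in A(r)$ for $r$ near $t$, and both one-sided derivatives at $t$ exist and satisfy
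\[
q\cdot\gamma'(t\pm)=G(t,z,q),\qquad q=b-z.
\]
Then $A(t)=\A_G(t;A(0))$ for $0\le t\le R$.
\end{lem}
\begin{proof}
Fix $t_1\in(0,R]$ and $z_1\in\R^n$. For $s\in[0,t_1]$, let $B(s)$ be the set of positions at time $s$ of the trajectories of the system associated with $G$ that reach $z_1$ at time $t_1$. These sets are nonempty, compact and continuous in $s$. Hence
\[
m(s)=\min\{|b-z|:b\in B(s),\ z\in A(s)\}
\]
is continuous. Suppose that $0<s<t_1$ and $m(s)>0$. Take a minimizing pair $(b,z)$, the vector $q=b-z$ and the curve $\gamma$.

We define a trajectory $\beta$ through $(s,b)$, with $\beta(r)\in B(r)$ for all $r$. After time $s$ it is a trajectory leading to $z_1$. Before time $s$ it solves $\beta'=G_q(r,\beta,q)$, with $q$ fixed. As $h\downarrow0$,
\[
q\cdot(\beta(s\pm h)-b)\le\pm hG(s,b,q)+o(h).
\]
Therefore, with $c$ depending only on $G$,
\begin{align*}
m(s\pm h)^2&\le|\beta(s\pm h)-\gamma(s\pm h)|^2\\
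&\le m(s)^2\pm2h\big(G(s,b,q)-G(s,z,q)\big)+o(h)\le(1+2ch)\,m(s)^2+o(h).
\end{align*}
So $\log m$ is $c$-Lipschitz on every open interval where $m>0$. Consequently $m$ vanishes either everywhere or nowhere on $[0,t_1]$. Now $m(t_1)=0$ means that $z_1\in A(t_1)$, and $m(0)=0$ means that $z_1\in\A_G(t_1;A(0))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We apply Lemma \ref{tube} to $A(t)=\A(t;x)$. Let $z=y(t)$ be nearest to $b\notin A(t)$, and let $q=b-z$. Every trajectory $\tilde y$ from $x$ satisfies $q\cdot(\tilde y(t)-z)\le\frac12|\tilde y(t)-z|^2$. By Lemma \ref{pmp}(b) with $R=t$, the trajectory $y$ and its adjoint arc form an extremal with terminal datum $(z,q)$. It must be the extremal of Proposition \ref{term}, so
\[
q\cdot y'(t-)=H(z,y(t-\tau),q)=H^\xi(t,z,q).
\]
We continue $y$ after time $t$ with a constant control maximizing $q\cdot f(z,y(t-\tau),\cdot)$. Then $q\cdot y'(t+)$ has the same value, and we may take $\gamma=y$.
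\end{proof}

The two systems do not have the same trajectories. However, their extremals have the same terminal data, even after they have ceased to be optimal.

\begin{prop}\label{char}
Let $x\in X$ and $\xi=x-x(0)$. The terminal data of the extremals of duration $t$ from $x$ are exactly the points $\varphi_\xi^t(x(0),p_0)$, $p_0\in\R^n_*$.
\end{prop}
\begin{proof}
For the extremal of Proposition \ref{term}, put
\[
a(t,z,q)=y(0),\qquad b(t,z,q)=p(0)+\int_0^{\min\{t,\tau\}}H_\zeta[s]\,ds.
\]
Thus $\Theta_0(c)=b\cdot c$ for constant functions $c$. The extremal starts from $x$ if and only if $a=x(0)$. Since $\varphi^t_\xi$ is a bijection, it suffices to prove
\begin{equation}\label{first}
a\big(t,\varphi_\xi^t(z_0,q_0)\big)=z_0.
\end{equation}
The left-hand side is continuous in $\xi$, so we may assume that $\xi$ is Lipschitz. Then $a$ and $b$ are locally Lipschitz.

We compare the extremals for $(t,z,q)$ and $(\tilde t,\tilde z,\tilde q)$, where $\tilde t\ge t$ and the two points are at distance $\delta$. Their histories differ by the constant $\tilde a-a$, and $\tilde y(t)=\tilde z-(\tilde t-t)y'(t-)+o(\delta)$. Lemma \ref{var} shows that, at every point where $a$ is differentiable,
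\[
q\cdot dz-H^\xi\,dt=b\cdot da.
\]
We pull this identity back by the $C^1$ diffeomorphism $(t,z_0,q_0)\mapsto(t,\varphi_\xi^t(z_0,q_0))$. The flow preserves $q\cdot dz$, and $q\cdot H^\xi_q=H^\xi$. So the left-hand side becomes $q_0\cdot dz_0$. Writing $\hat a,\hat b$ for $a,b$ in the new variables, we get $\hat b\cdot d\hat a=q_0\cdot dz_0$ a.e. We differentiate in the sense of distributions. Since $\hat a$ and $\hat b$ are locally Lipschitz,
\[
\sum_id\hat b_i\wedge d\hat a_i=\sum_idq_{0,i}\wedge dz_{0,i}\qquad\text{a.e.}
\]
The form on the right has rank $2n$, so the differential of $(\hat a,\hat b)$ is onto $\R^{2n}$. The vector $\partial_t$ lies in the kernel of this form. Hence $\partial_t(\hat a,\hat b)$ is orthogonal to all of $\R^{2n}$ for the standard symplectic form, and it vanishes a.e. Since $\hat a=z_0$ at $t=0$, we obtain \eqref{first}.
\end{proof}

\begin{oss}
Optimal trajectories can be recovered in this way. Suppose that $\varphi_\xi^{T(x)}(x(0),p_0)=(z,q)$ with $z\in\K$. Then the fixed point of Proposition \ref{term} for $(T(x),\xi,z,q)$ starts from $x$, and so it is time optimal for the delayed system.
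\end{oss}

\section{Reduction to an autonomous system}\label{s5}
In Theorem \ref{exact} the history still enters the dynamics. Our main result moves it into the initial set.

\begin{thm}\label{main}
Assume $(H_1)$--$(H_3)$ and $\tau\le\tau_0$. There is a continuous map $S$ from $X$ to the convex bodies of $\R^n$, with $d_H(S(x),\A(\tau;x))\le C\tau^2$, such that for every $x\in X$
\begin{align}
\bigcup_uS\big(y_t(\cdot;x,u)\big)&=\bar\A(t;S(x)),&&t\ge0,\label{inter}\\
d_H\big(\A(t;x),\bar\A(t-\tau;S(x))\big)&\le(C\tau)^{t/\tau},&&t\ge\tau.\label{rate}
\end{align}
\end{thm}

To construct $S(x)$, we follow the extremals from $x$ up to a time $R$ and then carry their terminal data back with the autonomous flow. For $R\ge\tau$ and $\xi=x-x(0)$, set
\[
\Psi_R^x(p)=\bar\varphi^{\,\tau-R}\circ\varphi_\xi^R(x(0),p),\qquad p\in\R^n_*.
\]
The front at time $R$ may have caustics and self-intersections. The next lemma shows that the backward flow undoes them.

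\begin{lem}\label{body}
For $R\ge\tau$ and $x\in X$, the image of $\Psi_R^x$ is the set of normal pairs of a convex body $S_R(x)$. This body contains a ball of radius $\kappa\tau/4$ and depends continuously on $(R,x)$. Moreover $S_\tau(x)=\A(\tau;x)$, and
\begin{equation}\label{cauchy}
d_H(S_R(x),S_{R'}(x))\le C\min\{\tau^2,e^{CR}\eps^{R/\tau}\},\qquad R'\ge R\ge\tau.
\end{equation}
\end{lem}
\begin{proof}
Put $E(R)=H^\xi(R)-\bar H$ and $\Psi_R^x=(Z_R,Q_R)$. Then
\begin{equation}\label{dR}
\partial_R\Psi_R^x(p)=\big(D\bar\varphi^{\,\tau-R}\,X_{E(R)}\big)\big(\varphi_\xi^R(x(0),p)\big).
\end{equation}
By the bounds of Sect.~\ref{nodelay}, this expression and its first derivatives in $p$ are at most $Ce^{CR}\|E(R)\|_2$ for $|p|=1$. By \eqref{forget}, for small $\tau$,
\[
\int_\tau^\infty e^{CR}\|E(R)\|_2\,dR\le C\tau^2.
\]
Also, $\Psi_\tau^x=\varphi_\xi^\tau(x(0),\cdot)$, and $\varphi_\xi^s$ is $O(\tau)$-close to the identity in $C^1$ for $s\le\tau$. Hence, uniformly in $R$ and $x$, the following hold for $|p|=1$, together with their first derivatives:
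\[
Q_R(p)=p+O(\tau),\qquad Z_R(p)=\nabla\sigma^0(p)+O(\tau^2),
\]
where
\[
\sigma^0(p)=p\cdot x(0)+\int_0^\tau H^\xi(s,x(0),p)\,ds.
\]

The map $Q_R$ is positively homogeneous of degree one and is a small Lipschitz perturbation of the identity. So it is a diffeomorphism of $\R^n_*$. Define the homogeneous function $\sigma_R(q)=q\cdot Z_R(Q_R^{-1}(q))$. Both flows preserve $q\cdot dz$, and this form vanishes on $\{x(0)\}\times\R^n_*$. Therefore $Q_R\cdot dZ_R=0$, which gives $\nabla\sigma_R=Z_R\circ Q_R^{-1}$. The second and third derivatives of $\sigma^0$ are $O(\tau)$, so
\begin{equation}\label{sigma}
\|\sigma_R-\sigma^0\|_2\le C\tau^2.
\end{equation}
The function $\sigma^0-\frac{\kappa\tau}2|q|$ is convex. By \eqref{conv}, so is $\sigma_R-\frac{\kappa\tau}4|q|$ for small $\tau$. Thus $\sigma_R$ is the support function of a convex body $S_R(x)$, which contains a ball of radius $\kappa\tau/4$ and has the stated normal pairs. It is the convex hull of $\{Z_R(p):|p|=1\}$, so it is continuous in $(R,x)$.

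We differentiate the identity $\sigma_R(Q_R)=Q_R\cdot Z_R$ in $R$. Using \eqref{dR}, the invariance of $q\cdot dz$ and Euler's identity, we find
\[
(\partial_R\sigma_R)(Q_R)=Q_R\cdot\partial_RZ_R=E\big(R,\bar\varphi^{\,R-\tau}(Z_R,Q_R)\big).
\]
By \eqref{forget}, $|\partial_R\sigma_R(q)|\le Ce^{CR}\eps^{R/\tau-1}$ for $|q|=1$. The integral of this bound over $[R,\infty)$ is at most $C\tau e^{CR}\eps^{R/\tau-1}$. Together with \eqref{sigma}, this proves \eqref{cauchy}.

By Proposition \ref{char}, the normal pairs of $S_\tau(x)$ are the terminal data of the extremals of duration $\tau$ from $x$. By Lemma \ref{pmp}(b), a trajectory maximizing $q\cdot y(\tau)$ gives such an extremal with final covector $q$. Hence $\A(\tau;x)\subset S_\tau(x)$. Conversely, let $b\notin\A(\tau;x)$, and let $z\in\A(\tau;x)$ be nearest to $b$. As in the proof of Theorem \ref{exact}, the pair $(z,b-z)$ is a terminal datum. So it is a normal pair of $S_\tau(x)$, and $b\notin S_\tau(x)$.
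\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x$ and $R>\tau$. We claim that
\begin{equation}\label{claim}
A(t):=\bigcup_uS_{R-t}\big(y_t(\cdot;x,u)\big)=\bar\A(t;S_R(x)),\qquad0\le t\le R-\tau.
\end{equation}
The sets $A(t)$ are compact and continuous in $t$, by Lemma \ref{body} and the compactness of the set of trajectories. We check the remaining assumption of Lemma \ref{tube}, with $G=\bar H$.

Let $0<t<R-\tau$, let $z\in A(t)$ be nearest to $b\notin A(t)$, and let $q=b-z$. Choose a trajectory $y$ on $[-\tau,t]$ with $z\in S_{R-t}(y_t)$. Then $(z,q)$ is a normal pair of this body. So $(z,q)=\Psi_{R-t}^{y_t}(p_0)$ for some $p_0$. For $\tilde x\in X$ we define
\[
(z_1,q_1)(\tilde x)=\varphi^{R-t}_{\tilde x-\tilde x(0)}(\tilde x(0),p_0),\qquad(Z,Q)(\tilde x)=\bar\varphi^{\,\tau-R+t}\big((z_1,q_1)(\tilde x)\big).
\]
Then $Z(\tilde x)\in S_{R-t}(\tilde x)$ and $(Z,Q)(y_t)=(z,q)$. By Proposition \ref{char}, the pair $(z_1,q_1)(\tilde x)$ is the terminal datum of an extremal of duration $R-t$ from $\tilde x$. By Proposition \ref{term}(a) and (b), the datum and the extremal are locally Lipschitz functions of $\tilde x$.

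We continue $y$ to $[t,R]$ by the extremal corresponding to $\tilde x=y_t$. Let $(z_*,q_*)=(z_1,q_1)(y_t)$, and let $p$ be the adjoint arc of $y$ on $[0,R]$ with $p(R)=q_*$. We show that $(y,p)$ is an extremal on the whole of $[0,R]$.

The functional $\Theta_t$ of $(y,p)$ is the functional $\Theta_0$ of its restriction to $[t,R]$. Let $\tilde y$ be another trajectory from $x$, and let $\delta=\|\tilde y_t-y_t\|_\infty$. We use first Lemma \ref{var} and then the invariance of $q\cdot dz$ under $\bar\varphi$. This gives
\[
\Theta_t(\tilde y-y)=q_*\cdot\big(z_1(\tilde y_t)-z_*\big)+O(\delta^2)=q\cdot\big(Z(\tilde y_t)-z\big)+O(\delta^2).
\]
Since $Z(\tilde y_t)\in A(t)$ and $z$ is nearest to $b$, we have
\[
q\cdot(Z(\tilde y_t)-z)\le\tfrac12|Z(\tilde y_t)-z|^2=O(\delta^2).
\]
By Lemma \ref{pmp}(b), condition \eqref{max} holds on $[0,t]$ as well, and $(y,p)$ is an extremal.

It follows that, for every $r\in[0,R-\tau]$, the pair $(z_*,q_*)$ is the terminal datum of an extremal of duration $R-r$ from $y_r$. Let $\gamma(r)$ be the position component of $\bar\varphi^{\,\tau-R+r}(z_*,q_*)$. By Proposition \ref{char} and Lemma \ref{body}, we have $\gamma(r)\in S_{R-r}(y_r)\subset A(r)$. Moreover $\gamma(t)=z$ and $q\cdot\gamma'(t)=q\cdot\bar H_q(z,q)=\bar H(z,q)$. Lemma \ref{tube} now gives \eqref{claim}.

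By \eqref{cauchy}, for small $\tau$ the limit $S(x)=\lim_{R\to\infty}S_R(x)$ exists uniformly in $x$. It is a convex body, continuous in $x$, at distance at most $C\tau^2$ from $\A(\tau;x)$. Letting $R\to\infty$ in \eqref{claim}, we get \eqref{inter}.

Next we take $t=R-\tau$ in \eqref{claim}. Since $S_\tau(y_{R-\tau})=\A(\tau;y_{R-\tau})$, we obtain the exact formula
\[
\A(R;x)=\bar\A(R-\tau;S_R(x)),\qquad R\ge\tau.
\]
By \eqref{gron} and \eqref{cauchy}, this set is at distance at most $Ce^{CR}\eps^{R/\tau}$ from $\bar\A(R-\tau;S(x))$. Since $R/\tau\ge1$ and $e^{CR}=(e^{C\tau})^{R/\tau}$, estimate \eqref{rate} follows with a larger constant.
\end{proof}

\begin{oss}
Identity \eqref{inter} intertwines the two dynamic programming semigroups. For a continuous function $g$ on $\R^n$, put $(\mathcal Lg)(x)=\min_{S(x)}g$. Let $v(t,z)$ be the minimum of $g$ on $\bar\A(t;\{z\})$, that is, the viscosity solution of $v_t+\bar H(z,-Dv)=0$ with $v(0,\cdot)=g$. Then
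\[
\min_u\,(\mathcal Lg)\big(y_t(\cdot;x,u)\big)=\big(\mathcal Lv(t,\cdot)\big)(x),\qquad t\ge0.
\]
\end{oss}

We now return to the minimum time problem. Let $V:\R^n\to[0,+\infty]$ be the minimum time function, with target $\K$, of the system associated with $\bar H$. Set
\[
\bar T(x)=\tau+\min_{S(x)}V=\min\{t\ge\tau:\bar\A(t-\tau;S(x))\cap\K\ne\emptyset\}.
\]
Neither $\bar H$ nor $S$ depends on the target, and $V$ does not depend on the history.

\begin{thm}\label{time}
Assume $(H_1)$--$(H_3)$ and $\tau\le\tau_0$, and let $\K$ be closed.
\begin{itemize}
\item[(a)] If $\bar T(x)<\infty$, then $\bar T(x)=t+\min_u\bar T(y_t(\cdot;x,u))$ for $0\le t\le\bar T(x)-\tau$.
\item[(b)] Assume also $(H_4)$, and allow $\tau_0$ to depend on $\mu$ and $\rho$. Let $x\in X$ satisfy $T(x)\ge\tau$. Then $T(x)$ is finite if and only if $\bar T(x)$ is finite, and in that case
\[
|T(x)-\bar T(x)|\le\frac2\mu\,(C\tau)^{\min\{T(x),\bar T(x)\}/\tau}.
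\]
\end{itemize}
\end{thm}
\begin{proof}
(a) By \eqref{inter}, $\min_u\bar T(y_t)$ equals $\tau$ plus the minimum of $V$ on $\bar\A(t;S(x))$. By the undelayed dynamic programming principle, this minimum is $\min_{S(x)}V-t$.

(b) For $s\ge\tau$, let $m(s)$ and $\bar m(s)$ be the minima of $d_\K$ on $\A(s;x)$ and on $\bar\A(s-\tau;S(x))$. Both functions are Lipschitz. By \eqref{rate}, for small $\tau$,
\[
|m(s)-\bar m(s)|\le(C\tau)^{s/\tau}<\rho.
\]
Suppose that $0<m(s)<\rho$. Take a trajectory with $d_\K(y(s))=m(s)$ and continue it with the control given by $(H_4)$ at $y(s)$. Since $|y(s-\tau)-y(s)|\le M\tau$, the upper right Dini derivative of $m$ at $s$ is at most $-\mu+LM\tau\le-\mu/2$. The same bound $-\mu/2$ holds for $\bar m$ wherever $0<\bar m<\rho$, because $|\bar H(z,q)-H(z,z,q)|\le C\tau|q|$ by \eqref{expand}.

If $s=\min\{T(x),\bar T(x)\}$ is finite, one of the two functions vanishes at $s$. The other is then at most $(C\tau)^{s/\tau}$, and it vanishes within a further time $\frac2\mu(C\tau)^{s/\tau}$.
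\end{proof}

Under the assumptions of (b) the autonomous system satisfies the Petrov condition. So $V$ is a viscosity solution of $\bar H(z,-DV)=1$ in $\{0<V<\infty\}$, and the classical theory \cite{BCD,CS} applies to it.

\section{Sharpness of the reduction}\label{s6}
We say that \eqref{sys} \emph{has an autonomous model} if there are an autonomous undelayed control system in $\R^n$, Lipschitz in the state and with attainable sets $\tilde\A$, and sets $\tilde S(x)$, such that
\[
\sup_{x\in X}d_H\big(\A(t;x),\tilde\A(t-\tau;\tilde S(x))\big)\to0\qquad\text{as }t\to\infty.
\]
In that case, the semigroup property of $\tilde\A$ and Gronwall's inequality give the following property for each fixed $h>0$.
\begin{itemize}
\item[(P)] If $D\subset X$ and $\A(t;x)\subset\bigcup_{x'\in D}\A(t;x')$, then every point of $\A(t+h;x)$ is at distance $o(1)$ from $\bigcup_{x'\in D}\A(t+h;x')$ as $t\to\infty$, uniformly in $x$ and $D$.
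\end{itemize}

\begin{ex}[The delay has to be small]
Let $n=1$, $\tau=1$ and
\[
y'(t)=g(y(t)-y(t-1))+u(t),\qquad|u|\le1,
\]
where $g$ is smooth, $g=2$ on $(-\infty,3]$ and $g=6$ on $[5,\infty)$. Assumptions $(H_1)$--$(H_3)$ hold. From the history $x(s)=6s$ the trajectories solve $y'=6+u$, and the attainable set is $[5t,7t]$. From $x(s)=c+2s$ they solve $y'=2+u$, and the attainable set is $c+[t,3t]$. For $c=4t$ the two sets coincide at time $t$. At time $t+1$ their right endpoints are $7t+7$ and $7t+3$. So (P) fails, and there is no autonomous model.
\end{ex}

\begin{ex}[Convex velocity sets are not enough]
Let $n=2$, $0<\tau\le1$ and
\[
y_1'=u_1,\qquad y_2'=u_2+g\big(y_1(t)-y_1(t-\tau)\big),\qquad u\in[-1,1]^2,
\]
where $g\in C_c^\infty(\R)$ and $g(d)=d^2$ for $|d|\le1$. In this example subscripts denote components. The velocity sets are squares, $(H_1)$ holds, and $(H_4)$ holds for every target. We show that there is no autonomous model, however small $\tau$ is.

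For a constant history $c\in\R^2$ we have $\A(t;c)=c+A(t)$, where $A(t)=\A(t;0)$. The largest second coordinate in $A(t)$ is
\[
\psi(t)=t+\int_0^t\min\{s,\tau\}^2ds,
\]
and the points $P_\pm(t)=(\pm t,\psi(t))$ belong to $A(t)$. We claim that, for $t\ge2\tau$,
\begin{equation}\label{horn}
z\in A(t),\quad z_2\ge\psi(t)-\tau^3/6\qquad\Longrightarrow\qquad t-3\tau\le|z_1|\le t.
\end{equation}
Indeed, let $z=y(t)$. The function $d(s)=y_1(s)-y_1(s-\tau)$ is $2$-Lipschitz, $|d|\le\tau$, and $\int_\tau^t(\tau^2-d^2)\le\tau^3/6$. A zero of $d$ in $[\tau,t]$ would make this integral at least $3\tau^3/16$. So $d$ has constant sign on $[\tau,t]$, and
\[
\tau(t-\tau)-\frac{\tau^2}6\le\Big|\int_\tau^td\Big|=\Big|\int_{t-\tau}^ty_1-\int_0^\tau y_1\Big|\le\tau|z_1|+\tau^2.
\]
This proves \eqref{horn}.

Let $D=\{c\in\R^2:t\le|c_1|\le2t,\ c_2\le0\}$. Every $z\in A(t)$ lies in $c+A(t)$ for some $c\in D$: take $c=z-P_-(t)$ if $z_1\ge0$, and $c=z-P_+(t)$ otherwise. Property (P) with $h=2\tau$ would give $P_+(t+h)=c+z+o(1)$, with $c\in D$ and $z\in A(t+h)$. Since $c_2\le0$, we may apply \eqref{horn} to $z$ at time $t+h$. We find that either $|c_1|\le3\tau+o(1)$ or $c_1\ge2t+\tau-o(1)$. For large $t$ both contradict $c\in D$.
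\end{ex}

\begin{ex}[The exponent in \eqref{rate} is optimal]
Let $n=1$ and
\[
y'(t)=-g(y(t-\tau))+u(t),\qquad|u|\le1,
\]
where $g\in C_c^\infty(\R)$ and $g(\zeta)=\zeta$ for $|\zeta|\le2$. Assumptions $(H_1)$--$(H_3)$ hold. The number $\lambda=(-a+ib)/\tau$ solves $\lambda=-e^{-\lambda\tau}$ if $a=b\cot b$ and $\tau=ae^{-a}/\cos b$. Letting $b\downarrow2\pi$, we obtain a nonreal root for every small $\tau$, with $a=(1+o(1))\log(1/\tau)$ as $\tau\to0$. Put $r(t)=1+\operatorname{Re}e^{\lambda(t+\tau)}$, and let $x$ be the restriction of $r$ to $[-\tau,0]$.

For $\tau<1/e$ the fundamental solution $k$ of $k'(t)=-k(t-\tau)$ is positive on $[0,\infty)$, and hence $\int_0^\infty k\le1$. The functions
\[
y(t)=r(t)-\int_0^tk(t-s)(1-u(s))\,ds
\]
stay in $[-2,2]$, so they are the trajectories from $x$. Therefore $\max\A(t;x)=r(t)$, which oscillates about $1$ with amplitude proportional to $e^{-at/\tau}$.

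For a scalar autonomous Lipschitz system, the supremum of the attainable set solves an autonomous differential equation, and so it is monotone. The distance between that set and $\A(t;x)$ thus cannot be $o(e^{-at/\tau})$ as $t\to\infty$. In particular, for any $\delta>0$, no choice of such a system and of an initial set gives \eqref{rate} with $(C\tau)^{(1+\delta)t/\tau}$ on the right for all small $\tau$.
\end{ex}

\section{Conclusions}\label{s7}
For smooth, strongly convex velocity sets and a small delay, the memory of \eqref{sys} acts on the attainable sets in two ways, up to the error \eqref{rate}. It changes the Hamiltonian into $\bar H$, and it replaces the initial point by the convex body $S(x)$. For this class of systems and up to that error, the Hamilton--Jacobi theory asked for in \cite{CP} reduces to the theory of an eikonal equation in $\R^n$.

Several questions remain. We have not tried to optimize $\tau_0$ or the number of derivatives in $(H_2)$. Our targets are subsets of $\R^n$, and we do not know whether the reduction extends to targets or costs that involve the whole final history. Finally, the second example of Sect.~\ref{s6} shows that, along a flat face of the velocity set, a delay can act as a switching cost. It would be interesting to know whether polyhedral velocity sets lead to a reduced problem of optimal switching type.

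\end{document}
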